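# Stochastic mathematical programs with multiple equilibria: a sharp dimension-free sample size estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sample average approximation (SAA) of two-stage programs constrained by a monotone variational inequality on a compact convex set. Equilibria need not be unique, and the second-stage value may be discontinuous. We assume that the decision enters the constraint linearly, together with an additive shock whose log-density has a bounded Hessian. The objective consists of a first-stage cost, a revenue-type term linear in the equilibrium, and a Lipschitz function of the equilibrium. We prove that a sample of size of order $\varepsilon^{-3}$ gives accuracy $\varepsilon$, simultaneously for all rules of selecting equilibria. The estimate depends on the ratio of the decision radius to the shock scale and on the Gaussian width of the second-stage feasible set. It involves neither the number of decision variables nor a modulus of strong monotonicity. Its leading term cannot be improved for SAA. The proof combines a maximal inequality for monotone operators with a coupling theorem that applies to arbitrary bounded second-stage values.

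**Keywords:** stochastic programming; equilibrium constraints; multiple equilibria; sample average approximation; exponential convergence; Gaussian width

## 1. Introduction

We are concerned with the two-stage problem

$$
\begin{array}{ll}
\underset{x\in\mathcal X,\ y(\cdot)}{\rm Min} & \mathbb E\,[F(x,y(\xi),\xi)]\\
\text{s.t.} & 0\in H(x,y(\xi),\xi)+\mathcal N_{\mathcal C}(y(\xi))\quad\text{w.p.1}.
\end{array}\tag{1.1}
$$

Here $\mathcal X\subset\mathbb R^n$, the set $\mathcal C\subset\mathbb R^m$ is convex with normal cone $\mathcal N_{\mathcal C}$, and $\xi$ is a random vector. A leader chooses $x$, the data are revealed, and followers settle at an equilibrium $y$. If there are several equilibria, (1.1) takes the best one for the leader. The pessimistic formulation takes the worst.

Such stochastic mathematical programs with equilibrium constraints (SMPECs) were introduced by Patriksson and Wynter [20]. The SAA method replaces the expectation by an average over $N$ sampled scenarios. It was analysed for (1.1) by Shapiro [23] and by Shapiro and Xu [24]. The latter obtained accuracy $\varepsilon$ with probability $1-\alpha$ from a sample of size of order

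$$
\varepsilon^{-2}\,[\,n\log(1/\varepsilon)+\log(1/\alpha)\,].\tag{1.2}
$$

This estimate has two limitations. First, it requires the second-stage value to be Hölder continuous in $x$. This typically fails when equilibria are not unique, a case which [24] discusses mainly at the level of modelling. Second, it is proportional to $n$. Since every scenario adds an equilibrium constraint to the SAA problem, it matters whether this factor is real.

We remove both limitations for monotone constraints in which the decision is perturbed by a smooth additive shock. Under assumptions (A1)–(A4) below, with the objective normalized, we show that

$$
N\ \ge\ K\left[\frac{\kappa\,\omega}{\varepsilon^{3}}+\frac{\kappa^2+\log(1/\alpha)}{\varepsilon^{2}}\right]\tag{1.3}
$$

scenarios suffice, however the equilibria are selected. Here $K$ is an absolute constant, $\kappa\ge1$ is the squared ratio of the radius of $\mathcal X$ to the shock scale, and $\omega$ is the squared normalized Gaussian width of $\mathcal C$. For a polytope, $\omega$ is at most logarithmic in the number of vertices. The term $\kappa\omega\varepsilon^{-3}$ is necessary for SAA. For Gaussian shocks the term $\kappa^2\varepsilon^{-2}$ can be dropped at the cost of a factor $\log^2(2\kappa)$ in the first term.

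Let us compare this with what is known. For general Lipschitz integrands, even convex ones, SAA needs a sample that grows linearly in $n$ [8,10,12]. Estimates free of $n$ are available for convex problems that are strongly convex or regularized; see Shalev-Shwartz et al. [22] and Liu and Tong [16]. For non-convex problems, Oliveira and Thompson [19] use the chaining complexity of $\mathcal X$ together with Hölder continuity. Nguyen et al. [18] dispense with smoothness through Vapnik–Chervonenkis conditions, with constants depending on the complexity of the class. Among the dimension-free results for discontinuous integrands that we know, the closest are the margin bounds for linear classifiers [17]. Theorem 4.3 has a similar form, but its integrand is an arbitrary bounded function of the perturbed decision.

Several of our tools come from other areas. Overfitting is bounded by mutual information in [27], by the information in individual sample points in [6], and across scales in [3]. Coupling two diffusions through a common noise is the method of Lehec [14], and our filtering identity is the one underlying stochastic localization [11]. The new step is Lemma 4.2, which sums all scales without loss. Proposition 3.1 is related to dimension-dependent estimates for the singularities of monotone maps and convex functions [2,7]. Its proof includes an integration by parts familiar from perturbation methods in online optimization [1].

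Section 2 gives the model and an example. Section 3 treats the stability of equilibrium sets. Section 4 proves the coupling theorem. Section 5 derives (1.3), and Section 6 proves the lower bound.

## 2. The model and an example

Throughout, $K$ denotes an absolute constant which may change from line to line. We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbb B(z,r)$ for a closed ball, and $Z$ for a standard normal vector independent of everything else. All data are Borel measurable and probability spaces are complete. The suprema below are then measurable and admit measurable approximate maximizers.

### 2.1 Assumptions

Let $\xi=(\eta,\zeta)$, where $\eta\in\mathbb R^m$ is the shock and $\zeta$ collects all other random data. The distribution of $\zeta$ is arbitrary. We take

$$
H(x,y,\xi)=H_0(y,\zeta)-B(\zeta)x-\eta,\qquad
F(x,y,\xi)=c(x)+a(x)^TM(\zeta)y+F_0(y,\zeta),\tag{2.1}
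$$

and use the following conditions.

**(A1)** $\mathcal X\subset\mathbb B(0,R)$ and $\|B(\zeta)\|\le1$.

**(A2)** $\mathbb E\|\eta\|^2<\infty$. Given $\zeta$, the shock has a density $e^{-V(\cdot,\zeta)}$ on $\mathbb R^m$, where $V(\cdot,\zeta)$ is twice continuously differentiable and $\|\nabla^2V\|\le\sigma^{-2}$ for some $0<\sigma\le R$.

**(A3)** $\mathcal C\ne\{0\}$ is non-empty, convex and compact, and $H_0(\cdot,\zeta)$ is continuous and monotone on $\mathcal C$.

Put

$$
D:=\max_{y\in\mathcal C}\|y\|,\qquad w:=\mathbb E\max_{y\in\mathcal C}|Z^Ty|,\qquad \omega:=\frac{w^2}{D^2},\qquad \kappa:=\frac{R^2}{\sigma^2}.
$$

Then $2/\pi\le\omega\le m$. If $\mathcal C$ is a polytope with $v$ vertices, then $\omega\le2\log(2v)$.

**(A4)** $\|a(x)\|\le L$ and $\|M(\zeta)\|\le1$. The function $F_0(\cdot,\zeta)$ is $L$-Lipschitz on $\mathcal C$, and $|F_0|\le LD$.

The bound on $|F_0|$ can be arranged by subtracting a function of $\zeta$ and doubling $L$, which changes no optimal decision. No continuity is required of $c$ or $a$, and $\mathcal X$ may be non-convex or discrete.

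We speak of the *Gaussian case* if $\eta\sim N(0,\sigma^2I)$ is independent of $\zeta$. This includes the sum of a Gaussian shock and any independent shock, since the latter can be absorbed into $H_0$.

### 2.2 Sample averages with an arbitrary choice of equilibria

Define $\Phi(\cdot,\zeta):=(H_0(\cdot,\zeta)+\mathcal N_{\mathcal C})^{-1}$. Under (A3) this operator is maximal monotone and has non-empty compact values in $\mathcal C$ [21, Chapter 12]. The set of equilibria is

$$
\mathfrak S(x,\xi)=\Phi(B(\zeta)x+\eta,\zeta).
$$

We shall see that for each fixed $x$ it is a singleton w.p.1. The optimistic and pessimistic problems therefore have the same expected value function $f(x)$. Their sample versions differ, because a decision chosen after sampling can place many scenarios at points where the equilibrium jumps.

For an i.i.d. sample $\xi^j=(\eta^j,\zeta^j)$, $j=1,\dots,N$, we accordingly study

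$$
\mathcal E_N:=\sup_{x\in\mathcal X}\ \sup_{y_j\in\mathfrak S(x,\xi^j)}\Big|\frac1N\sum_{j=1}^NF(x,y_j,\xi^j)-f(x)\Big|.\tag{2.2}
$$

If $\mathcal E_N\le\varepsilon/4$, then every $\varepsilon/2$-optimal solution of the SAA problem is $\varepsilon$-optimal for the true problem. This holds for the optimistic problem, for the pessimistic problem, and for the problem defined by whichever equilibria a solver returns.

**Example 2.1** A leader sets tolls $x$ on the arcs of a network, and one unit of traffic is divided among $v$ paths. Let $\mathcal C$ be the convex hull of the incidence vectors of the paths. The arc costs are $H_0(y,\zeta)+x-\eta$, where $H_0$ is monotone and possibly asymmetric. The constraint in (1.1) describes the Wardrop equilibria, and the leader minimizes $F=-x^Ty$.

This is (2.1) with $B=-I$, $M=I$, $a(x)=-x$ and $L=R$, and we have $\omega\le2\log(2v)$. If the costs do not depend on the flow, the revenue jumps when the cheapest path changes, so (1.2) does not apply.

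## 3. Stability of solution sets of monotone variational inequalities

For a non-empty bounded set $A\subset\mathbb R^m$ let $\ell(A):=\mathbb E\sup_{y\in A}Z^Ty$. Considering two-point subsets gives

$$
\operatorname{diam}A\le\sqrt{2\pi}\,\ell(A).\tag{3.1}
$$

The next result bounds the probability that *some* perturbation of norm $r$ moves the equilibrium appreciably.

**Proposition 3.1** *Let $\Phi$ be a maximal monotone operator on $\mathbb R^m$ with range in $\mathcal C$. Let $\eta$ have density $e^{-V}$ with $\|\nabla^2V\|\le\sigma^{-2}$. Then for all $r,\Delta>0$,*

$$
{\rm Prob}\big\{\ell\big(\Phi(\mathbb B(\eta,r))\big)>\Delta\big\}\le K\,\frac{r\,w}{\sigma\Delta}.\tag{3.2}
$$

*Proof* By scaling, let $\sigma=1$. Write $|v|_{\mathcal C}:=\max_{y\in\mathcal C}|v^Ty|$. Exponentiating and integrating the inequality $V(z-h)\le V(z)-h^T\nabla V(z)+\|h\|^2/2$ gives

$$
\mathbb E\,e^{h^T\nabla V(\eta)}\le e^{\|h\|^2/2}\quad\text{for all }h.
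$$

Talagrand's comparison theorem [26, Section 8.6] states that, for a random vector with this property, the expected supremum of any family of linear forms is at most $K$ times its Gaussian counterpart. Thus

$$
\mathbb E\,|\nabla V(\eta)|_{\mathcal C}\le Kw.\tag{3.3}
$$

Put $\lambda:=r/(4\Delta)$, $\rho:=2r$ and $s:=4\rho$. We may assume $\lambda D\le1$, since otherwise $rw/\Delta>1$.

By Minty's theorem [21, Chapter 12], $J:=(I+\lambda\Phi)^{-1}$ and $\Pi:=I-J$ are everywhere defined non-expansive maps, and

$$
(\Pi(u)-\Pi(u'))^T(u-u')\ge\|\Pi(u)-\Pi(u')\|^2.\tag{3.4}
$$

Moreover, $\Pi(z+\lambda y)=\lambda y$ whenever $y\in\Phi(z)$, and $\Pi$ takes values in $\lambda\mathcal C$. Define

$$
\varphi(u):=\mathbb E\,[Z^T\Pi(u+sZ)].
$$

This function is non-negative because $\Pi$ is monotone. It equals $s\operatorname{div}\bar\Pi(u)$, where $\bar\Pi(u):=\mathbb E\,\Pi(u+sZ)$. Integration by parts and (3.3) give

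$$
\mathbb E\,\varphi(\eta)=s\,\mathbb E[\bar\Pi(\eta)^T\nabla V(\eta)]\le Ks\lambda w.
$$

Hence the set $E:=\{u:\varphi(u)>\rho/16\}$ satisfies

$$
{\rm Prob}\{\eta\in E\}\le K\lambda w.\tag{3.5}
$$

Let $\|u'-u\|\le\rho$ and $q:=\Pi(u+sZ)-\Pi(u')$. By (3.4),

$$
s\,Z^Tq\ge\|q\|^2-\rho\|q\|\ge-\rho^2/4.
$$

That is, $Z^T\Pi(u')\le Z^T\Pi(u+sZ)+\rho/16$. Taking the supremum over $u'$ and then the expectation, we obtain

$$
\ell\big(\Pi(\mathbb B(u,\rho))\big)\le\varphi(u)+\rho/16\le\rho/8,\qquad u\notin E.\tag{3.6}
$$

By (3.1), the set in (3.6) has diameter less than $\rho/2$.

Now let $y\in\Phi(z)$ and suppose that $u:=z+\lambda y\notin E$. Take any $z'\in\mathbb B(z,r)$ and $y'\in\Phi(z')$, and put $u':=z'+\lambda y'$. Then $\|\Pi(u')-\Pi(u)\|\ge\|u'-u\|-r$.

We claim that $\|u'-u\|\le\rho$. Otherwise, the point $u''$ of the segment $[u,u']$ at distance $\rho$ from $u$ would satisfy

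$$
\|\Pi(u'')-\Pi(u)\|\ge\|u'-u\|-r-\|u'-u''\|=\rho/2,
$$

contrary to the diameter bound. Therefore $\lambda\Phi(\mathbb B(z,r))\subset\Pi(\mathbb B(u,\rho))$, and (3.6) gives $\ell(\Phi(\mathbb B(z,r)))\le\rho/(8\lambda)=\Delta$. A maximal monotone operator with bounded range has non-empty values, so the event in (3.2) is contained in $\{\eta\in J(E)\}$.

It remains to estimate the probability of this event. Let $E_0:=\{u\in E:\lambda|\nabla V(J(u))|_{\mathcal C}\le1\}$. For $u\in E_0$ we have $u-J(u)\in\lambda\mathcal C$, and so $V(u)\le V(J(u))+3/2$. Since $J$ is non-expansive, the area formula yields

$$
{\rm Prob}\{\eta\in J(E_0)\}\le\int_{E_0}e^{-V(J(u))}du\le e^{3/2}\,{\rm Prob}\{\eta\in E\}.
$$

Every $z\in J(E)\setminus J(E_0)$ satisfies $\lambda|\nabla V(z)|_{\mathcal C}>1$. By (3.3), such points have total probability at most $K\lambda w$. Together with (3.5) this proves (3.2). ■

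The proposition also applies to every translate of $\Phi$. Letting $r\downarrow0$ shows that $\mathfrak S(x,\xi)$ is a singleton w.p.1 for each fixed $x$.

## 4. Decoupling a decision from the sample

In this section we use only (A1) and (A2). We write ${\rm KL}$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information.

Suppose a decision is chosen after the sample has been seen. We show that the resulting second-stage inputs can be moved so that each has nearly the law of a fresh input. The total squared displacement does not grow with $N$ or with the dimension.

**Theorem 4.1** *Suppose that (A1) and (A2) hold. Let $X$ be a random vector with $\|X\|\le R$, depending on the sample in any way. Put $S^j:=B(\zeta^j)X+\eta^j$, and let $\nu$ be the law of $(B(\zeta)X+\eta,\zeta)$ for $\xi$ independent of $X$. Then, on an extension of the probability space, there are random vectors $\hat S^1,\dots,\hat S^N$ such that*

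$$
\sum_{j=1}^N\mathbb E\|S^j-\hat S^j\|^2\le K\gamma_1^2R^2,\qquad
\sum_{j=1}^N{\rm KL}\big({\rm law}(\hat S^j,\zeta^j)\,\big|\,\nu\big)\le K\gamma_2^2,\tag{4.1}
$$

*where $(\gamma_1,\gamma_2)=(1,\kappa)$. In the Gaussian case the assertion also holds with $(\gamma_1,\gamma_2)=(\log(2\kappa),\sqrt\kappa)$.*

### 4.1 Preparations

We use three standard facts. Call a random variable $Y$ *$v$-subgaussian* if $\mathbb E\,e^{t(Y-\mathbb EY)}\le e^{vt^2/2}$ for all real $t$.

**(F1)** If $Y$ is $v$-subgaussian under $P'$, then $|\mathbb E_PY-\mathbb E_{P'}Y|^2\le2v\,{\rm KL}(P|P')$ [5, Chapter 4].

**(F2)** If a density $e^{-U}$ satisfies $0\prec\mu I\preceq\nabla^2U\preceq\mu'I$, then its covariance lies between $I/\mu'$ and $I/\mu$. These are the Cramér–Rao and Poincaré inequalities. Moreover, every 1-Lipschitz function is $\mu^{-1}$-subgaussian under this density [4, Chapters 4 and 5].

**(F3)** Let square integrable vectors $U_i$ be observed through $dY_i=\sqrt{\lambda_i}\,U_i\,ds+dW_i$, and let $\Psi$ be a vector with $\mathbb E\|\Psi\|^2(1+\sum_i\|U_i\|^2)<\infty$. The $W_i$ are independent Brownian motions, jointly independent of the $U_i$, of $\Psi$ and of an initial $\sigma$-field. If $\mathcal F_s$ is generated by this $\sigma$-field and the observations, then

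$$
\mathbb E\big\|\mathbb E[\Psi|\mathcal F_s]-\mathbb E[\Psi|\mathcal F_0]\big\|^2=\int_0^s\sum_i\lambda_i\,\mathbb E\|{\rm Cov}(\Psi,U_i|\mathcal F_r)\|_F^2\,dr,
$$

where $\|\cdot\|_F$ is the Frobenius norm. This follows from the filtering equation [15, Chapter 8].

By scaling, let $\sigma=1$, so that $R\ge1$. We may also assume $B=I$. To see this, put

$$
\tilde B:=[\,B,\ (I-BB^T)^{1/2}\,],\qquad \tilde\eta:=\tilde B^T\eta+(I-\tilde B^T\tilde B)Z,
$$

with a separate $Z\in\mathbb R^{n+m}$ for each scenario. Since $\tilde B\tilde B^T=I$, the shock $\tilde\eta$ satisfies (A2). In the Gaussian case it is standard normal and independent of $\zeta$. Moreover, $\tilde B((X,0)+\tilde\eta)=BX+\eta$, and applying $\tilde B(\zeta^j)$ increases neither sum in (4.1).

So let $B=I$. Take standard Brownian motions $\beta^0,\dots,\beta^N$, independent of each other and of $(X,\xi^1,\dots,\xi^N)$, and set

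$$
X_t:=X+\beta_t^0,\qquad \eta^j_t:=\eta^j+\beta^j_t,\qquad S^j_t:=X_t+\eta_t^j,\qquad i_t^j:=I(X_t;\xi^j).
$$

Independence of the scenarios and the data processing inequality give

$$
\sum_ji^j_t\le I(X_t;\xi^1,\dots,\xi^N)\le I(X_t;X)\le\frac{R^2}{2t}.\tag{4.2}
$$

Let $\mathcal H(s,r)$ be generated by all $\zeta^j$, by $X_t$ for $t\ge1/s$, and by all $\eta_t^j$ for $t\ge1/r$. For $s=0$ no $X_t$ is included. Define

$$
v_t^j:=\mathbb E[\eta^j\,|\,\mathcal H(1/t,1/t)]-\mathbb E[\eta^j\,|\,\eta^j_t,\zeta^j].
$$

The bound (4.2) is not integrable at $t=0$. The following lemma supplies the integrable substitute that we need.

**Lemma 4.2** *We have*

$$
\sum_{j=1}^N\int_0^\infty\mathbb E\|v^j_t\|^2\,\frac{dt}t\le R^2.
$$

*Proof* Let $\boldsymbol\eta:=(\eta^1,\dots,\eta^N)$ and $\chi(s,r):=\mathbb E\|{\rm Cov}(X,\boldsymbol\eta\,|\,\mathcal H(s,r))\|_F^2$. By time inversion, $sX_{1/s}$ is $sX$ plus a standard Brownian motion in $s$. The same holds for $r\eta^j_{1/r}$, with $\eta^j$ in place of $X$.

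First fix $r$ and apply (F3) to $\Psi=\boldsymbol\eta$ and the filtration $s\mapsto\mathcal H(s,r)$. Since the scenarios are independent, $\mathbb E[\eta^j|\mathcal H(0,r)]=\mathbb E[\eta^j|\eta^j_{1/r},\zeta^j]$. Hence

$$
\sum_j\mathbb E\|v^j_{1/r}\|^2=\int_0^r\chi(s,r)\,ds=r\int_0^1\chi(\lambda r,r)\,d\lambda.
$$

Next fix $\lambda\in(0,1]$ and apply (F3) to $\Psi=X$ and the filtration $r\mapsto\mathcal H(\lambda r,r)$. Discarding the term containing ${\rm Cov}(X,X)$ gives

$$
\int_0^\infty\chi(\lambda r,r)\,dr\le\mathbb E\|X\|^2\le R^2.
$$

Now integrate the first identity against $dr/r$ and interchange the integrals. ■

### 4.2 Proof of Theorem 4.1

Put $t_0:=1/(12R^2)$ and $\Lambda:=6R^2$, so that $2\Lambda t_0=1$. Fix $j$ and omit this superscript. Let $P$ be the joint law of $(X,\xi,\beta^0,\beta)$. Let $P'$, with expectation $\mathbb E'$, be the law under which these four objects have the same marginals but are independent. All densities below are conditional on $\zeta$, and $0<t\le t_0$.

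*Step 1: the scores.* Let $\psi_t$ be the score (the gradient of the log-density) of $\eta_t$. Then

$$
\psi_t(\eta_t)=-t^{-1}\mathbb E[\beta_t|\eta_t,\zeta],\qquad \nabla\psi_t(\eta_t)=t^{-2}{\rm Cov}(\eta|\eta_t,\zeta)-t^{-1}I.
$$

The conditional density of $\eta$ satisfies (F2) with $\mu=1/t-1$ and $\mu'=1/t+1$. It follows that $\|\nabla\psi_t\|\le2$, and in the same way $\|\nabla\psi_{2t}\|\le2$.

Let $b_t$ be the score of $S_t$ under $P'$. Differentiating the mixture over $X$ gives

$$
\nabla b_t(z)=\mathbb E'[\nabla\psi_{2t}(z-X)\,|\,S_t=z,\zeta]+{\rm Cov}'(\psi_{2t}(z-X)\,|\,S_t=z,\zeta).
$$

Since $\|\psi_{2t}(z-X)-\psi_{2t}(z)\|\le2R$, we obtain

$$
\|\nabla b_t\|\le2+4R^2\le\Lambda.\tag{4.3}
$$

Let $u_t$ be the score of $S_t$ under $P$, evaluated at $S_t$. Because $\beta^0$ and $\beta$ are exchangeable,

$$
u_t=-\frac{\mathbb E[\beta^0_t+\beta_t|S_t,\zeta]}{2t}=-\frac{\mathbb E[\beta_t|S_t,\zeta]}{t}=\mathbb E\Big[\psi_t(\eta_t)+\frac{v_t}t\,\Big|\,S_t,\zeta\Big].
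$$

The last equality follows by conditioning first on $\mathcal H(1/t,1/t)$. Similarly, $b_t(S_t)=\mathbb E'[\psi_t(\eta_t)|S_t,\zeta]$. Hence

$$
h_t:=u_t-b_t(S_t)=t^{-1}\mathbb E[v_t|S_t,\zeta]+e_t,
$$

where $e_t:=\mathbb E[\psi_t(\eta_t)|S_t,\zeta]-\mathbb E'[\psi_t(\eta_t)|S_t,\zeta]$.

*Step 2: the size of $h_t$.* Under $P'$ and given $(S_t,\zeta,X)$, the density of $\eta_t$ satisfies (F2) with $\mu=1/t-2\ge1/(2t)$. The component of $\psi_t(\eta_t)$ along any unit vector is therefore conditionally $8t$-subgaussian.

The conditional mean of $\psi_t(\eta_t)$ is $\psi_{2t}(S_t-X)$, which lies within $2R$ of $\psi_{2t}(S_t)$. By Hoeffding's lemma, given only $(S_t,\zeta)$ each such component is subgaussian with parameter $8t+4R^2\le5R^2$.

Now apply (F1) to the conditional laws of $\eta_t$ given $(S_t,\zeta)$. The chain rule for relative entropy yields

$$
\mathbb E\|e_t\|^2\le10R^2\,I(X_t;\eta_t,\zeta)\le10R^2\,i_t.
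$$

Put $\mathcal I^j:=\int_0^{t_0}t\,\mathbb E\|h_t^j\|^2dt$. By Lemma 4.2 and (4.2),

$$
\sum_j\mathcal I^j\le2R^2+10R^4t_0\le3R^2.\tag{4.4}
$$

*Step 3: the integral of $h_t$.* Run time backwards, with $\tau=t_0-t$, and let $\mathcal G_t$ be generated by $\zeta$ and $S_r$, $r\ge t$. Given $S_0$, the reversed process is a Brownian bridge with drift $(S_0-S_t)/t$, and this drift is a martingale in $\tau$. Projecting onto $\mathcal G_t$ and using Lévy's characterization, we see that $u_t$ is a martingale in $\tau$ and that

$$
dS=2u_t\,d\tau+\sqrt2\,dW,\tag{4.5}
$$

where $W$ is a Brownian motion independent of $\mathcal G_{t_0}$. Under $P'$ the same equation holds with $b_t(S_t)$ in place of $u_t$.

The density of $S_t$ under $P'$ solves the heat equation, so $\partial_tb=\Delta b+2(\nabla b)b$. By Itô's formula, under $P$,

$$
d\,b_t(S_t)=2(\nabla b_t)h_t\,d\tau+\sqrt2\,(\nabla b_t)\,dW.
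$$

Consequently, for $0<s<t$,

$$
\mathbb E[h_s|\mathcal G_t]=h_t-2\,\mathbb E\Big[\int_s^t(\nabla b_r)h_r\,dr\,\Big|\,\mathcal G_t\Big].
$$

Write $\|\cdot\|_2$ for the norm in $L^2(P)$. By (4.3),

$$
\mathbb E[h_s^Th_t]\le\|h_t\|_2^2+2\Lambda\|h_t\|_2\int_s^t\|h_r\|_2\,dr.
$$

We integrate this over $s<t$. The Cauchy–Schwarz inequality gives $\int_0^tr\|h_r\|_2\,dr\le t\sqrt{\mathcal I/2}$. Therefore, for every $\delta\in(0,t_0)$,

$$
\Big\|\int_\delta^{t_0}h_t\,dt\Big\|_2^2\le2\mathcal I+4\Lambda\int_0^{t_0}\|h_t\|_2\int_0^tr\|h_r\|_2\,dr\,dt\le(2+2\Lambda t_0)\mathcal I=3\mathcal I.\tag{4.6}
$$

*Step 4: the coupling.* Let $\hat S_{t_0}$ be a function of $(S_{t_0},\zeta)$ and of independent auxiliary randomness. Denote by $k$ the relative entropy of the law of $(\hat S_{t_0},\zeta)$ with respect to the $P'$-law of $(S_{t_0},\zeta)$, and suppose $k<\infty$. With the Brownian motion of (4.5), solve

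$$
d\hat S=2b_t(\hat S)\,d\tau+\sqrt2\,dW.
$$

By (4.3) the solution is unique, so its transition law is that of the reversed process under $P'$. In particular, $\hat S_t$ converges w.p.1, as $t\downarrow0$, to a vector $\hat S$. By data processing,

$$
{\rm KL}({\rm law}(\hat S,\zeta)\,|\,\nu)\le k.\tag{4.7}
$$

Subtracting the two equations gives

$$
S_\delta-\hat S_\delta=S_{t_0}-\hat S_{t_0}+2\int_\delta^{t_0}h_t\,dt+2\int_\delta^{t_0}\big[b_t(S_t)-b_t(\hat S_t)\big]dt.
$$

From (4.3), (4.6), Gronwall's inequality and Fatou's lemma we get

$$
\|S-\hat S\|_2\le e\big(\|S_{t_0}-\hat S_{t_0}\|_2+2\sqrt{3\mathcal I}\big).\tag{4.8}
$$

Choose $\hat S_{t_0}=S_{t_0}$. Then $k\le i_{t_0}$, and $\sum_ji^j_{t_0}\le6R^4$ by (4.2). Together with (4.4), (4.7) and (4.8), this proves the first assertion.

*Step 5: the Gaussian case.* Here we choose a different starting point. Adding an independent Brownian bridge, write $\eta_{t_0}=G_{1+t_0}$, where $G$ is a standard Brownian motion independent of $\zeta$. Then $I(X_t;G,\zeta)\le i_t$ for all $t>0$. Let $t_l:=2^lt_0$, choose $q$ with $t_q\in(1/2,1]$, and set

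$$
Y_l:=X_{t_l}+G_{1+2t_0-t_l},\qquad l=0,\dots,q.
$$

Thus $Y_0=S_{t_0}$. Under $P'$, all the pairs $(Y_l,\zeta)$ have the same law.

Condition on $X_{t_l}$, $G_{1+2t_0-t_{l+1}}$ and $\zeta$. Then $Y_l$ and $Y_{l+1}$ equal the same known vector plus an increment of $G$ and of $\beta^0$, respectively. The second increment has conditional law $N(0,t_lI)$. The conditional law of the first has expected relative entropy at most $i_{t_l}$ with respect to $N(0,t_lI)$.

Talagrand's inequality [25] bounds the squared quadratic transport distance to $N(0,tI)$ by $2t$ times the relative entropy. Hence $(Y_l,\zeta)$ and $(Y_{l+1},\zeta)$ can be coupled, keeping $\zeta$ fixed, at mean square cost at most $2t_li_{t_l}$.

Gluing these couplings gives $\hat S_{t_0}$ such that $(\hat S_{t_0},\zeta)$ has the law of $(Y_q,\zeta)$ and

$$
\|S_{t_0}-\hat S_{t_0}\|_2^2\le q\sum_{l<q}2t_li_{t_l},\qquad k\le i_{t_q}.
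$$

By (4.2), the sums of these two bounds over $j$ are at most $q^2R^2$ and $R^2$. Since $q\le\log_2(12R^2)$, the second assertion follows from (4.4), (4.7) and (4.8). ■

### 4.3 Arbitrary second-stage values

Let $g(z,\zeta)$ be any Borel function with $|g|\le\bar g$, and put $Q(x,\xi):=g(B(\zeta)x+\eta,\zeta)$. Define

$$
{\rm osc}_rg(z,\zeta):=\sup_{z'\in\mathbb B(z,r)}|g(z',\zeta)-g(z,\zeta)|,
$$

$$
\pi(r,\Delta):=\sup_{\|x\|\le R}{\rm Prob}\{{\rm osc}_rg(B(\zeta)x+\eta,\zeta)>\Delta\}.
$$

The function $\pi$ concerns one decision at a time. Nevertheless it controls the uniform error.

**Theorem 4.3** *Suppose that (A1) and (A2) hold, and let $(\gamma_1,\gamma_2)$ be as in Theorem 4.1. Then*

$$
\begin{aligned}
&\mathbb E\sup_{\|x\|\le R}\Big|\frac1N\sum_{j=1}^NQ(x,\xi^j)-\mathbb E\,Q(x,\xi)\Big|\\
&\qquad\le K\int_0^{2\bar g}\min\Big\{1,\ \inf_{r>0}\Big[\pi(r,\Delta)+\frac{\gamma_1^2R^2}{Nr^2}\Big]\Big\}\,d\Delta+\frac{K\bar g\gamma_2}{\sqrt N}.
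\end{aligned}\tag{4.9}
$$

*Proof* Let $d_N(x)$ be the difference inside the absolute value. We have

$$
\sup|d_N|\le\sup d_N+\sup(-d_N)+|d_N(0)|,\qquad \mathbb E|d_N(0)|\le\bar g/\sqrt N.
$$

Since $g$ may be replaced by $-g$, it suffices to bound $\mathbb E\,d_N(X)$ for an arbitrary sample-dependent $X$ with $\|X\|\le R$.

Apply Theorem 4.1, and let $(S,\hat S,\zeta)$ be $(S^j,\hat S^j,\zeta^j)$ for an independent, uniformly distributed index $j$. Then

$$
\mathbb E\,d_N(X)=\mathbb E\,g(S,\zeta)-\int g\,d\nu.
$$

By convexity of relative entropy and Pinsker's inequality, the law of $(\hat S,\zeta)$ is within total variation distance $\theta:=K\gamma_2/\sqrt N$ of $\nu$. Hence $|\mathbb E\,g(\hat S,\zeta)-\int g\,d\nu|\le2\bar g\theta$. Also, for all $r,\Delta>0$,

$$
\begin{aligned}
{\rm Prob}\{|g(S,\zeta)-g(\hat S,\zeta)|>\Delta\}
&\le{\rm Prob}\{\|S-\hat S\|>r\}+{\rm Prob}\{{\rm osc}_rg(\hat S,\zeta)>\Delta\}\\
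&\le\frac{K\gamma_1^2R^2}{Nr^2}+\pi(r,\Delta)+\theta.
\end{aligned}
$$

Minimize over $r$ and integrate over $\Delta\in(0,2\bar g)$. ■

## 5. Exponential convergence and the sample size

We can now prove the main result.

**Theorem 5.1** *Suppose that the data have the form (2.1) and that (A1)–(A4) hold. Then for every $N\ge1$,*

$$
\mathbb E\,\mathcal E_N\le KLD\left[\Big(\frac{\kappa\omega}N\Big)^{1/3}+\frac{\kappa}{\sqrt N}\right].\tag{5.1}
$$

*In the Gaussian case we also have*

$$
\mathbb E\,\mathcal E_N\le KLD\Big(\frac{\kappa\omega\log^2(2\kappa)}N\Big)^{1/3}.\tag{5.2}
$$

*In either case, for all $t>0$,*

$$
{\rm Prob}\{\mathcal E_N\ge\mathbb E\,\mathcal E_N+t\}\le\exp\Big\{-\frac{Nt^2}{8L^2D^2}\Big\}.\tag{5.3}
$$

*Proof* By scaling, let $\sigma=L=1$. The term $c(x)$ cancels in (2.2), so we take $c=0$. Then $|F|\le2D$. Changing one scenario changes $\mathcal E_N$ by at most $4D/N$, and (5.3) is the bounded differences inequality [5, Chapter 6].

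To bound the expectation, we first remove the direct dependence of $F$ on $x$. Introduce an independent copy of the sample and take the supremum over its equilibria as well. The usual symmetrization argument gives

$$
\mathbb E\,\mathcal E_N\le2\,\mathbb E\sup\Big|\frac1N\sum_j\epsilon_jF_0(y_j,\zeta^j)\Big|+2\,\mathbb E\sup\Big|\frac1N\sum_j\epsilon_j\,a^TM(\zeta^j)y_j\Big|.\tag{5.4}
$$

Here the $\epsilon_j$ are independent random signs, and the suprema are over $\|x\|\le R$, $\|a\|\le1$ and $y_j\in\mathfrak S(x,\xi^j)$.

The contraction principle [13, Theorem 4.12] states that applying a $\lambda$-Lipschitz function vanishing at zero to each summand multiplies such an expected supremum by at most $2\lambda$. We have $|a^TMy|\le D$, and $\arcsin$ is Lipschitz on $[-\sin1,\sin1]$. At the cost of a constant factor, we may therefore replace $a^TMy$ in (5.4) by $D\sin(a^TMy/D)$.

Define

$$
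\Gamma_0(y,u,\zeta):=F_0(y,\zeta),\qquad \Gamma_1(y,u,\zeta):=D\,e^{\|y\|^2/(2D^2)}\sin(u^Ty/D).
$$

Then $D\sin(a^TMy/D)=\mathbb E_Z\,\Gamma_1(y,M^Ta+Z,\zeta)$. We use an independent $Z^j$ for each scenario and move the expectation outside the supremum by Jensen's inequality. For $i=0,1$ put

$$
g_i\big((z,u),(\zeta,\epsilon)\big):=\max_{y\in\Phi(z,\zeta)}\epsilon\,\Gamma_i(y,u,\zeta).
$$

Treating the two signs of the absolute value separately, we arrive at

$$
\mathbb E\,\mathcal E_N\le K\sum_{i=0}^1\mathbb E\sup_{x,a}\Big|\frac1N\sum_jg_i\Big(\big(B(\zeta^j)x+\eta^j,\ M(\zeta^j)^Ta+Z^j\big),(\zeta^j,\epsilon_j)\Big)\Big|.\tag{5.5}
$$

For fixed $(x,a)$ the summands have mean zero, since the equilibrium is then unique w.p.1. Thus Theorem 4.3 applies to (5.5). The decision is $(x,a)$, of norm at most $\sqrt2R$. The matrix is ${\rm diag}(B,M^T)$, the shock is $(\eta,Z)$, and $\bar g=2D$.

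It remains to estimate $\pi$. Fix any $(x,a)$ with $\|a\|\le1$. These are the only decisions that need be considered, because the proof of Theorem 4.3 uses $\pi$ only at values taken by $X$. Put

$$
A:=\Phi(\mathbb B(B(\zeta)x+\eta,r),\zeta),\qquad Y:=\operatorname{diam}A+\sup_{y,y'\in A}Z^T(y'-y).
$$

For $y,y'\in\mathcal C$ and $\|u'-u\|\le r$,

$$
|\Gamma_i(y',u',\zeta)-\Gamma_i(y,u,\zeta)|\le2\big(\|y'-y\|+|u^T(y'-y)|+Dr\big).
$$

Taking $u=M^Ta+Z$, we get ${\rm osc}_rg_i\le4Y+2Dr$.

Given $\xi$, the supremum in the definition of $Y$ has mean $2\ell(A)$. By the Gaussian Poincaré inequality its variance is at most $(\operatorname{diam}A)^2$. So $\mathbb E[Y^2|\xi]\le K\ell(A)^2$ by (3.1). If $4Dr\le\Delta$, then Markov's inequality and Proposition 3.1, applied conditionally on $\zeta$, give

$$
\begin{aligned}
{\rm Prob}\{{\rm osc}_rg_i>\Delta\}&\le\mathbb E\min\Big\{1,\frac{K\ell(A)^2}{\Delta^2}\Big\}\\
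&=\int_0^1{\rm Prob}\big\{\ell(A)>\Delta\sqrt{s/K}\big\}\,ds\le\frac{Krw}\Delta.
\end{aligned}
$$

If $4Dr>\Delta$, the last bound holds trivially, because $w\ge\sqrt{2/\pi}\,D$.

Minimizing over $r$, we see that the integral in (4.9) is at most

$$
K\int_0^{4D}\Big(\frac{\gamma_1^2R^2w^2}{N\Delta^2}\Big)^{1/3}d\Delta\le KD\Big(\frac{\gamma_1^2\kappa\omega}{N}\Big)^{1/3}.
$$

The choice $(\gamma_1,\gamma_2)=(1,\kappa)$ proves (5.1).

In the Gaussian case the remaining term of (4.9) is $KD\sqrt{\kappa/N}$. For $N\ge\kappa$ it is absorbed into the right-hand side of (5.2). For $N<\kappa$, (5.2) follows from $\mathcal E_N\le4D$. ■

Combining (5.1) and (5.3), we have $\mathcal E_N\le\varepsilon/4$ with probability at least $1-\alpha$ as soon as

$$
N\ge K\left[\kappa\omega\Big(\frac{LD}\varepsilon\Big)^3+\Big(\frac{LD}\varepsilon\Big)^2\Big(\kappa^2+\log\frac1\alpha\Big)\right].\tag{5.6}
$$

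In the Gaussian case it is also enough that

$$
N\ge K\left[\kappa\omega\log^2(2\kappa)\Big(\frac{LD}\varepsilon\Big)^3+\Big(\frac{LD}\varepsilon\Big)^2\log\frac1\alpha\right].\tag{5.7}
$$

On this one event, every $\varepsilon/2$-optimal SAA solution is $\varepsilon$-optimal for the true problem, under every rule of selecting equilibria.

**Remark 5.2** The proof uses the form of the constraint only through the fact that $\Phi(\cdot,\zeta)$ is maximal monotone with range in $\mathcal C$. It therefore also covers a follower who globally maximizes $z^Ty-\phi(y,\zeta)$ over a compact set $\mathcal Y\subset\mathcal C$, where $z=B(\zeta)x+\eta$ and $\phi$ is continuous in $y$. The optimal value is convex in $z$. Its subdifferential contains all maximizers and has range in $\mathcal C$. Hence (5.6) and (5.7) hold for such non-convex and mixed-integer followers.

## 6. Sharpness of the estimate

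The exponent 3 in (5.6) is larger than the exponent 2 in (1.2). We show that it is unavoidable in an estimate free of $n$, and that the factor $\kappa\omega$ is unavoidable too.

**Theorem 6.1** *There are absolute constants $c_0,K_0>0$ with the following property. Let $m\ge2$ be even and let $\mathcal C$ be the unit simplex in $\mathbb R^m$, for which $D=1$ and $\omega$ is of order $\log m$. For every $\kappa\ge1$ and $N\ge K_0\kappa\omega$ there are a dimension $n$, a Gaussian instance of (A1)–(A4) with $L=1$ and this value of $\kappa$, and a number*

$$
\varepsilon\ge c_0(\kappa\omega/N)^{1/3}
$$

*such that the following holds with probability at least $1/2$. We have $\mathcal E_N>\varepsilon$, and no $\varepsilon$-optimal solution of the optimistic or of the pessimistic SAA problem is $\varepsilon$-optimal for the true problem.*

*Proof* Take $\sigma=1$, $R=\sqrt\kappa$ and $\mathcal X=\mathbb B(0,R)\subset\mathbb R^{bm}$, where $b$ is chosen below. Let $\zeta$ be uniform on $\{1,\dots,b\}$, and let $B(\zeta)x$ be the $\zeta$-th block of $m$ coordinates of $x$. Put

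$$
H_0=0,\qquad a=0,\qquad F_0(y)=\|(y_1,\dots,y_{m/2})\|.
$$

The first-stage cost is a set-up cost: $c(0)=0$ and $c(x)=2\varepsilon$ for $x\ne0$.

The equilibria maximize $(B(\zeta)x+\eta)^Ty$ over the simplex. If the largest coordinate of $B(\zeta)x+\eta$ is unique, the second-stage cost is 1 when that coordinate lies in the first half, and 0 otherwise.

Let $q:=(\kappa\log m/N)^{1/3}$ and $r:=q/\sqrt{\log m}$, so that $R^2/r^2=Nq$. For large $K_0$ we have $q\le1$, and $Nq=\kappa\log m/q^2$ exceeds any prescribed absolute constant.

Let $U$ and $U'$ be the maxima of the coordinates of $\eta$ over the first and second halves. They are i.i.d., with variance at most $K/\log m$ [9]. Each therefore lies with probability at least $1/2$ in a fixed interval of length $K/\sqrt{\log m}$. Divide this interval into at most $K/q$ pieces shorter than $r$. By the Cauchy–Schwarz inequality, $U$ and $U'$ fall into the same piece with probability at least $q/(4K)$. By symmetry,

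$$
{\rm Prob}\{0<U-U'<r\}\ge c_1q
$$

for an absolute constant $c_1\in(0,1]$.

Set $\varepsilon:=c_1q/12$ and $k:=\lceil c_1Nq/2\rceil\le Nq$. Choose $b\ge\max\{2N^2,R^2/\varepsilon^2\}$. By Chebyshev's inequality, with probability at least $3/4$ there are $k$ scenarios with $0<U-U'<r$. With probability at least $3/4$, all the $\zeta^j$ are distinct.

Suppose both events occur. For each of the $k$ scenarios, put the value $r$ in the coordinate of its block at which $U'$ is attained. Set all other coordinates to zero. The resulting vector $x^\circ$ satisfies $\|x^\circ\|^2=kr^2\le R^2$.

Passing from $0$ to $x^\circ$ lowers the second-stage cost from 1 to 0 in these $k$ scenarios and leaves the others unchanged. All the equilibria involved are unique w.p.1. Hence, for either SAA objective $\hat f_N$,

$$
\hat f_N(x^\circ)=\hat f_N(0)+2\varepsilon-k/N\le\hat f_N(0)-4\varepsilon.\tag{6.1}
$$

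Every $\varepsilon$-optimal SAA solution is therefore non-zero.

On the other hand, the total variation distance between $N(h,I)$ and $N(0,I)$ is at most $\|h\|/2$, and $\mathbb E\|B(\zeta)x\|\le R/\sqrt b\le\varepsilon$. Thus

$$
f(x)\ge f(0)+2\varepsilon-\varepsilon/2\qquad\text{for all }x\in\mathcal X\setminus\{0\}.\tag{6.2}
$$

Both assertions follow from (6.1) and (6.2). ■

Theorems 5.1 and 6.1 determine the worst-case expected uniform error over the class (A1)–(A4), with $n$ unrestricted and $\omega$ prescribed up to a constant factor. For $N\ge K\max\{\kappa\omega,\kappa^4/\omega^2\}$ it is of order $LD(\kappa\omega/N)^{1/3}$. In the Gaussian case the same holds for all $N\ge K\kappa\omega$, up to a factor $\log^{2/3}(2\kappa)$. The cube root already appears for $m=2$, where the follower makes a single binary choice.

We close with the limits of these results. The lower bound concerns SAA, and says nothing about other ways of using the sample. The quantities $\kappa$ and $\omega$ may themselves be large in a large model. Assumption (A2) excludes shocks with bounded support. We do not know whether the term $\kappa^2$ in (5.6) or the logarithm in (5.7) is needed. Finally, the estimates bound the number of scenarios, and not the work required to solve the resulting non-convex program.

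## References

[1] J. Abernethy, C. Lee, A. Sinha, and A. Tewari, *Online linear optimization via smoothing*, Proc. COLT, 2014.

[2] G. Alberti and L. Ambrosio, *A geometrical approach to monotone functions in $\mathbb R^n$*, Math. Z. 230 (1999), pp. 259–316.

[3] A. Asadi, E. Abbe, and S. Verdú, *Chaining mutual information and tightening generalization bounds*, Proc. NeurIPS, 2018.

[4] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[5] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[6] Y. Bu, S. Zou, and V.V. Veeravalli, *Tightening mutual information-based bounds on generalization error*, IEEE J. Sel. Areas Inf. Theory 1 (2020), pp. 121–130.

[7] G. Carlier, A. Delalande, and Q. Mérigot, *Quantitative stability of the pushforward operation by an optimal transport map*, Found. Comput. Math. 25 (2025).

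[8] D. Carmon, R. Livni, and A. Yehudayoff, *The sample complexity of ERMs in stochastic convex optimization*, arXiv:2311.05398.

[9] S. Chatterjee, *Superconcentration and Related Topics*, Springer, 2014.

[10] H. Cheng, Y. Zheng, M. Molinaro, and A. Basu, *Sample complexity of stochastic optimization with integer variables*, arXiv:2605.07239.

[11] R. Eldan, *Thin shell implies spectral gap up to polylog via a stochastic localization scheme*, Geom. Funct. Anal. 23 (2013), pp. 532–569.

[12] V. Feldman, *Generalization of ERM in stochastic convex optimization: the dimension strikes back*, arXiv:1608.04414.

[13] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[14] J. Lehec, *Representation formula for the entropy and functional inequalities*, Ann. Inst. H. Poincaré Probab. Statist. 49 (2013), pp. 885–899.

[15] R.S. Liptser and A.N. Shiryaev, *Statistics of Random Processes I*, 2nd ed., Springer, 2001.

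[16] H. Liu and J. Tong, *Metric entropy-free sample complexity bounds for sample average approximation in convex stochastic programming*, arXiv:2401.00664.

[17] D. McAllester, *Simplified PAC-Bayesian margin bounds*, Proc. COLT, 2003.

[18] H.D. Nguyen, J. Westerhout, and X. Guo, *On rates of convergence for sample average approximations without smoothness*, arXiv:2604.25153.

[19] R.I. Oliveira and P. Thompson, *Sample average approximation with heavier tails I*, Math. Program. 199 (2023), pp. 1–48.

[20] M. Patriksson and L. Wynter, *Stochastic mathematical programs with equilibrium constraints*, Oper. Res. Lett. 25 (1999), pp. 159–167.

[21] R.T. Rockafellar and R.J.-B. Wets, *Variational Analysis*, Springer, 1998.

[22] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan, *Stochastic convex optimization*, Proc. COLT, 2009.

[23] A. Shapiro, *Stochastic programming with equilibrium constraints*, J. Optim. Theory Appl. 128 (2006).

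[24] A. Shapiro and H. Xu, *Stochastic mathematical programs with equilibrium constraints, modelling and sample average approximation*, Optimization 57 (2008), pp. 395–418.

[25] M. Talagrand, *Transportation cost for Gaussian and other product measures*, Geom. Funct. Anal. 6 (1996), pp. 587–600.

[26] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[27] A. Xu and M. Raginsky, *Information-theoretic analysis of generalization capability of learning algorithms*, Proc. NeurIPS, 2017.
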